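# EXACT GROWTH CONDITIONS ON SYMMETRIC AUGMENTING FUNCTIONS FOR THE INEXACT MODIFIED SUBGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik, Iusem and Melo analyzed the inexact modified subgradient algorithm (IMSg) for augmenting functions satisfying $\sigma(z)\ge\|z\|$. We determine how far this assumption can be weakened. Let $\sigma$ and the stepsize rule $s_k=s(z_k)$ be even and satisfy mild local bounds. Under the original assumption on the errors, the dual sequence converges weakly to a dual solution on every compact problem that has one if and only if $s(z)\|z\|^2=O(\sigma(z))$ as $z\to0$. For constant stepsizes, the critical growth is therefore quadratic. For radial $\sigma$ and $s$ in dimension at least two, the same condition characterizes primal convergence. When it fails, there is a problem with zero objective on which almost every starting point leads to an infeasible accumulation point. For radial $\sigma$ we also find the exact conditions for strong dual convergence in infinite dimensions and for primal convergence without dual solutions.

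**Key words.** Nonconvex optimization, augmented Lagrangian, augmenting function, modified subgradient algorithm, primal convergence, weak convergence.

**AMS subject classifications.** 90C26; 49M29; 65K10

## 1. Introduction

An augmented Lagrangian removes the duality gap of a nonconvex problem by adding a term $c\,\sigma(z)$ to the classical Lagrangian, where $z$ measures the constraint violation. The resulting dual function is concave in the multiplier $y$ and the penalty parameter $c$ jointly. Modified subgradient methods exploit this through the update

$$y_{k+1}=y_k-s_kz_k,\qquad c_{k+1}=c_k+(1+\alpha_k)s_k\sigma(z_k).\tag{1.1}$$

Gasimov [8] introduced such a method for $\sigma=\|\cdot\|$, and stepsizes giving primal convergence were found in [3]. Burachik, Iusem and Melo [4] then allowed inexact subproblems, infinite dimensional spaces and, following [9], any augmenting function such that

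$$(\mathbf A_0):\quad \sigma(z)\ge\|z\|\ \text{ for all } z.$$

For their algorithm, IMSg, they proved primal convergence, with or without dual solutions. When a dual solution exists they proved weak dual convergence, and finite termination for a second choice of stepsizes.

Assumption $(A_0)$ excludes every differentiable augmenting function, including the classical quadratic one. It is shown in [4, Proposition 3.15] that, for even $\sigma$, it is necessary for monotonicity of the dual values. This leaves open whether it is necessary for convergence. The extensions known to us keep a condition of the same kind. In [4, Remark 3.3], the bound $\sigma\ge\gamma\|\cdot\|$ is handled by changing (1.1). Burachik and Liu [5] replace $z$ by $A(z)$ in the linear term, assume $\sigma(z)\ge\|A(z)\|$, and improve weak dual convergence to strong convergence. Other augmenting functions are treated in [6] by a bundle method. Dolgopolik [7] reduces the convergence of general primal-dual methods to conditions on the iterates, such as $z_k\to0$, which must then be verified for each method.

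We leave (1.1) unchanged and find necessary and sufficient conditions, on the class of compact problems defined in Section 2.

First, consider problems that have a dual solution, and stepsizes of the form $s_k=s(z_k)$. The deciding condition is

$$(\mathbf B):\quad \limsup_{z\to0}\ \frac{s(z)\|z\|^2}{\sigma(z)}<\infty .$$

Under the error assumption of [4], it implies primal and dual convergence. If it fails and $\sigma,s$ are even, there is a problem on which the dual sequence is unbounded for almost every starting point. If $\sigma,s$ are radial and the dimension is at least two, primal convergence fails as well, although $y=0$ is a classical Lagrange multiplier. For $\sigma=\|\cdot\|^p$, the four simple stepsizes $\theta/\sigma(z_k)$, constant, $\|z_k\|$ and $\sigma(z_k)$ from [4] have critical exponents $1,2,3$ and $\infty$, respectively.

Second, let $\sigma=g(\|\cdot\|)$ and $g_0:=\liminf_{\tau\downarrow0}g(\tau)/\tau$. In infinite dimensions and for any even rule, strong dual convergence is guaranteed on these problems exactly when $g_0>0$.

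Third, for the same $\sigma$, primal convergence is guaranteed without dual solutions, for all $\{\alpha_k\}$ bounded away from zero, exactly when $g_0\,g(\tau)\ge\tau$ for all $\tau>0$.

The sufficiency of $(B)$ is a short quasi-Fejér argument in the manner of [1] and [4, Theorem 3.8]. Most of the work lies in the counterexamples, which must cover every admissible $\sigma$ and $s$ without any regularity.

Section 2 fixes the setting. Section 3 proves sufficiency, and Sections 3.1–3.3 contain the three characterizations. In Section 3.4 we compare the results with those of [4, 5].

## 2. Preliminaries

Let $X$ be a reflexive Banach space and $H\neq\{0\}$ a real Hilbert space. The primal problem is to minimize a proper function $\varphi=f(\cdot,0)$ over $X$, and $M_P$ is its optimal value. As in [4], $f:X\times H\to\mathbb R\cup\{+\infty\}$ is weakly lower semicontinuous (w-lsc) and weakly level-compact. The latter means that, for each $\bar z\in H$ and $a\in\mathbb R$, the sets $\{x:f(x,z)\le a\}$ lie in one weakly compact set for all $z$ in some weak neighborhood of $\bar z$.

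The augmenting function $\sigma:H\to\mathbb R_+$ is w-lsc and level-bounded, with $\sigma(0)=0$. In place of $(A_0)$ we assume throughout only that

$$\inf_{\delta\le\|z\|\le\rho}\sigma(z)>0\quad\text{and}\quad\sup_{0<\|z\|\le\rho}\sigma(z)<\infty\qquad\text{for all }0<\delta<\rho.\tag{2.1}$$

This holds for $\|\cdot\|^p$ with $p>0$. In finite dimensions it holds for every continuous $\sigma$ that vanishes only at $0$. A function on $H$ is *radial* if it depends only on the norm.

The dual function is

$$q(y,c):=\inf_{x,z}\{f(x,z)-\langle y,z\rangle+c\sigma(z)\},\qquad (y,c)\in H\times\mathbb R_+ .$$

It is weakly upper semicontinuous and $q\le M_P$. We assume that it is finite somewhere. Then $\sup q=M_P$ by [4, Theorem 2.4], so the dual solution set is $D_*=\{(y,c):q(y,c)=M_P\}$.

We recall IMSg. Fix $\alpha>0$ and $\epsilon_*>0$, and choose $(y_0,c_0)\in H\times\mathbb R_+$, parameters $\alpha_k\in(0,\alpha)$ and tolerances $r_k\ge0$ with $r_k\to0$. At iteration $k$, with $q_k:=q(y_k,c_k)$ finite, find $(x_k,z_k)$ such that

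$$f(x_k,z_k)-\langle y_k,z_k\rangle+c_k\sigma(z_k)\le q_k+r_k.\tag{2.2}$$

If $z_k=0$ and $r_k\le\epsilon_*$, stop. In that case (2.2) shows that $x_k$ and $(y_k,c_k)$ are $\epsilon_*$-optimal. If $z_k=0$ and $r_k>\epsilon_*$, reduce $r_k$ by a fixed factor and solve again. If $z_k\ne0$, choose $s_k>0$ and apply (1.1).

We call any sequence generated in this way a *run*, and write $t_k:=s_k\sigma(z_k)$. By (1.1), $\{c_k\}$ is bounded if and only if $\sum_kt_k<\infty$. A run is *bounded* if $\{(y_k,c_k)\}$ is bounded, and *exact* if $r_k=0$ for all $k$. The error assumption of [4], which exact runs always satisfy, is

$$(\mathbf A_1):\quad\text{there is }R>0\text{ such that } r_k\le M_P-q_k+R\sigma(z_k)\text{ for all }k.$$

Two stepsize selections are studied in [4]. IMSg-1 takes any $s_k\in[\min\{\eta,\|z_k\|\},\max\{\beta,\sigma(z_k)\}]$, where $0<\eta<\beta$. IMSg-2 takes any $s_k$ with $\theta_k\le t_k\le\beta$, where $\theta_k\ge0$ and $\sum_k\theta_k=\infty$.

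**DEFINITION 2.1.** A *rule* is a function $s:H\setminus\{0\}\to(0,\infty)$ such that (2.1) holds with the product $s\sigma$ in place of $\sigma$. A run *follows* $s$ if $s_k=s(z_k)$ at every step.

Positive constants and the functions $\|\cdot\|$, $\sigma$ and $\theta/\sigma$ with $\theta>0$ are rules. The first three are proposed in [4, Remark 3.2], and the last is an instance of IMSg-2.

**DEFINITION 2.2.** A run is *primal convergent* if it stops, or if $\{x_k\}$ is bounded and all its weak accumulation points are primal solutions. It is *dual convergent* if it stops, or if $\{(y_k,c_k)\}$ converges weakly to a point of $D_*$. It is *strongly dual convergent* if the same holds with convergence in norm.

**EXAMPLE 2.1.** A *compact problem* is a feasible problem

$$\min\ \psi(x)\quad\text{s.t. } x\in K,\ h(x)=0,$$

where $\psi:X\to\mathbb R$ is w-lsc and $G:=\{(x,h(x)):x\in K\}$ is weakly compact in $X\times H$. As in [4, Example 2.1], we take $f(x,z)=\psi(x)$ on $G$ and $f=+\infty$ elsewhere. Then $f$ is bounded below, $\{z_k\}$ is bounded in every run, and exact runs exist from every starting point.

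We write $P(K,\psi)$ for the case in which $X=H$, $h(x)=x$, $K$ is norm compact, $0\in K$ and $\psi(0)=0$. Here $0$ is the only feasible point and $M_P=0$. In an exact run, $x_k=z_k$ minimizes

$$\Phi_k(z):=\psi(z)-\langle y_k,z\rangle+c_k\sigma(z)$$

over $K$. If $\psi\ge0$, then $(0,0)\in D_*$.

The next lemma is a variant of [4, Lemma 3.6] and [7, Theorem 2].

**LEMMA 2.3.** *If an infinite run satisfies $z_k\to0$ and $\limsup_k\big(\langle y_k,z_k\rangle-c_k\sigma(z_k)\big)\le0$, then it is primal convergent and $q_k\to M_P$.*

*Proof.* By (2.2), $f(x_k,z_k)\le q_k+\varepsilon_k\le M_P+\varepsilon_k$ for some $\varepsilon_k\to0$. Level-compactness at $\bar z=0$ shows that $\{x_k\}$ is bounded. If $x_{k_j}\rightharpoonup\bar x$, then

$$M_P\le f(\bar x,0)\le\liminf_jq_{k_j}\le M_P,$$

so $\bar x$ is a solution and $q_{k_j}\to M_P$. Every subsequence of $\{x_k\}$ has a weakly convergent subsequence, and hence $q_k\to M_P$. □

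We also use Opial's lemma [13]: if $\emptyset\ne V\subset H$, $\{\|y_k-v\|\}$ converges for each $v\in V$, and all weak accumulation points of $\{y_k\}$ lie in $V$, then $\{y_k\}$ converges weakly.

## 3. Convergence of IMSg without $(A_0)$

We begin with a result that holds for any selection of stepsizes and does not require a compact problem.

**THEOREM 3.1.** *Let $D_*\ne\emptyset$. Consider an infinite run that satisfies $(A_1)$ and, for some $L>0$,*

$$s_k\|z_k\|^2\le L\sigma(z_k)\quad\text{for all }k.\tag{3.1}$$

*a) The run is bounded and $\sum_kt_k<\infty$.*

*b) If $z_k\to0$, then the run is primal and dual convergent, and $q_k\to M_P$.*

*c) If $z_k\to0$ and $\sigma(z_k)\ge\gamma\|z_k\|$ for some $\gamma>0$ and all $k$, then the run is strongly dual convergent.*

*Proof.* Take any $(\bar y,\bar c)\in D_*$. By the definition of $q$, and by (2.2) and $(A_1)$,

$$f(x_k,z_k)-\langle\bar y,z_k\rangle+\bar c\sigma(z_k)\ \ge\ M_P\ \ge\ f(x_k,z_k)-\langle y_k,z_k\rangle+(c_k-R)\sigma(z_k).$$

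Therefore

$$\langle y_k-\bar y,z_k\rangle\ge(c_k-\bar c-R)\sigma(z_k).\tag{3.2}$$

Expanding the square and using (3.1) and (3.2), we get

$$\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2+t_k\,(L+2R+2\bar c-2c_k).\tag{3.3}$$

If $\sum_kt_k=\infty$, then $c_k\to\infty$ and the last factor in (3.3) is eventually less than $-1$. Summing (3.3) then gives $\sum_kt_k<\infty$, a contradiction. So $\sum_kt_k<\infty$, $\{c_k\}$ has a finite limit $c_\infty$, and $\{\|y_k-\bar y\|\}$ converges by (3.3). This proves (a).

If $z_k\to0$, then Lemma 2.3 applies because $\{y_k\}$ is bounded. By weak upper semicontinuity of $q$, each weak accumulation point $\hat y$ of $\{y_k\}$ satisfies $(\hat y,c_\infty)\in D_*$. Opial's lemma, with $V$ the projection of $D_*$ onto $H$, completes the proof of (b).

In case (c) we have $\sum_k\|y_{k+1}-y_k\|\le\gamma^{-1}\sum_kt_k<\infty$, so the convergence is in norm. □

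**COROLLARY 3.2.** *Consider a run satisfying $(A_1)$ on a compact problem with $D_*\neq\emptyset$.*

*a) If it follows a rule satisfying $(B)$, then it is primal and dual convergent.*

*b) If it is a run of IMSg-1 and $\liminf_{z\to0}\sigma(z)/\|z\|^2>0$, then it is primal and dual convergent.*

*c) If it is a run of IMSg-2 and $\liminf_{z\to0}\sigma(z)/\|z\|>0$, then it stops.*

*Proof.* Suppose that the run is infinite. In case (a), the function $s\|z\|^2/\sigma=(s\sigma)\|z\|^2/\sigma^2$ is bounded near $0$ by $(B)$, and on each set $\{\delta\le\|z\|\le\rho\}$ by (2.1) and Definition 2.1. So (3.1) holds. Then $t_k\to0$, which forces $z_k\to0$ by Definition 2.1.

In case (b), (2.1) gives $\gamma>0$ with $\sigma(z_k)\ge\gamma\|z_k\|^2$, and shows that $\{s_k\}$ is bounded. So (3.1) holds, and $z_k\to0$ because $t_k\ge\gamma\min\{\eta,\|z_k\|\}\|z_k\|^2$. In both cases Theorem 3.1(b) applies.

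In case (c), $\sigma(z_k)\ge\gamma\|z_k\|$ for some $\gamma>0$, so (3.1) holds with $L=\beta/\gamma^2$. Then $\sum_k\theta_k\le\sum_kt_k<\infty$, a contradiction. □

**REMARK 3.1.** For $\sigma=\|\cdot\|^2$ and $s_k\in[\eta,\beta]$, compactness is not needed. Here (3.1) holds with $L=\beta$, and $t_k\ge\eta\|z_k\|^2$, so Theorem 3.1(b) applies whenever $D_*\ne\emptyset$ and $(A_1)$ holds. The iteration is well defined if $q_0$ is finite, since $q(y,c)$ is then finite for all $y$ and all $c>c_0$.

### 3.1. Necessity of condition $(B)$

We call a Borel set $E\subset H$ *negligible* if, for some $v\ne0$, every line parallel to $v$ meets $E$ in a set of length zero. A negligible set has empty interior. In finite dimensions it has Lebesgue measure zero.

The idea of the next lemma is as follows. A pair of nearly opposite points of $K$ makes $y_k$ jump back and forth across a hyperplane. In a bounded run, the algorithm can pass to a smaller pair only when $y_k$ lands in a thin slab around that hyperplane. If the slabs are much thinner than the jumps, then for almost every $y_0$ this can happen only finitely often.

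**LEMMA 3.3.** *Let $s$ be a rule and $F\subset H\setminus\{0\}$ a finite set. Consider pairs $z_j^\pm=w_j\pm\delta_ju_j$, where $\delta_j>0$, $\|u_j\|=1$, $\langle w_j,u_j\rangle=0$ and $s(z_j^+)=s(z_j^-)$. Put*

$$\omega_j:=s(z_j^+)\,\delta_j,\qquad\kappa_j:=\frac{\|w_j\|+\max\{\sigma(z_j^+),\sigma(z_j^-)\}}{\delta_j}.$$

*Assume that $z_j^\pm\to0$, $\kappa_j\to0$ and $\kappa_j/\omega_j\to0$. After passing to a subsequence of the pairs, the compact set $K:=\{0\}\cup F\cup\{z_j^\pm:j\ge1\}$ has the following property. There is a negligible set $E$ such that every exact run on $P(K,0)$ that follows $s$ and has $y_0\notin E$ is infinite and unbounded.*

*Proof.* We select the pairs inductively and renumber them $j=1,2,\dots$. Write $K_j:=F\cup\{z_i^\pm:i\le j\}$, with $K_0=F$. Once $K_{j-1}$ is known, the set

$$\Lambda_j:=\Big\{\sum_{z\in K_{j-1}}n_zs(z)z\ :\ n_z\in\{0,1,2,\dots\},\ \sum_{z\in K_{j-1}}n_zs(z)\sigma(z)\le j\Big\}$$

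is finite and contains $0$. By the hypotheses, we can choose the $j$-th pair so that

$$j\kappa_j|\Lambda_j|\le6^{-j}\min\{1,\omega_j\}\qquad\text{and}\qquad\|z_j^\pm\|\le\kappa_i\delta_i\ \text{ for all }i<j.\tag{3.4}$$

Define the open sets

$$E_j:=\{y:\operatorname{dist}(\langle y-\lambda,u_j\rangle,\ \omega_j\mathbb Z)<j\kappa_j\ \text{ for some }\lambda\in\Lambda_j\},$$

and let $E$ consist of the points that belong to infinitely many $E_j$.

We show that $E$ is negligible. Let $v:=\sum_{j\ge1}\pm2\cdot3^{-j}u_j$, with the $j$-th sign chosen so that the $j$-th term has nonnegative inner product with the sum of the preceding terms. The later terms have total norm at most $3^{-j}$, so $m_j:=|\langle v,u_j\rangle|\ge3^{-j}$.

Fix $y\in H$ and $\lambda\in\Lambda_j$. As $\tau$ ranges over an interval $I$ of length one, $\langle y+\tau v-\lambda,u_j\rangle$ sweeps an interval of length $m_j$ at speed $m_j$. That interval is covered by at most $m_j/\omega_j+1$ intervals of length $\omega_j$. In each of them, the points within $j\kappa_j$ of $\omega_j\mathbb Z$ have measure at most $2j\kappa_j$. By (3.4), the set $\{\tau\in I:y+\tau v\in E_j\}$ therefore has measure at most

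$$2j\kappa_j|\Lambda_j|\Big(\frac1{\omega_j}+\frac1{m_j}\Big)\le2\cdot6^{-j}(1+3^j).$$

These bounds are summable, so $E$ is negligible by the Borel–Cantelli lemma.

Now take $y_0\notin E$. Suppose that an exact run following $s$, finite or infinite, satisfies $\|y_k\|\le C$ and $c_k\le C$ for all $k$. Then $\sum_kt_k\le C$. Fix $j>2C$ with $y_0\notin E_j$. Each point of the finite set $K_j$ is used only finitely often, and $0\notin K_j$. So there is a first index $k$ with $z_k\notin K_j$. For this index,

$$y_k=y_0-\lambda-s(z_j^+)\,(n^+z_j^++n^-z_j^-)$$

for some $\lambda\in\Lambda_j$ and integers $n^\pm\ge0$. Since $w_j\perp u_j$ and $y_0\notin E_j$,

$$|\langle y_k,u_j\rangle|=|\langle y_0-\lambda,u_j\rangle-(n^+-n^-)\omega_j|\ge j\kappa_j .$$

It follows that

$$\min\{\Phi_k(z_j^+),\Phi_k(z_j^-)\}\le-j\kappa_j\delta_j+C\kappa_j\delta_j<-C\kappa_j\delta_j .$$

On the other hand, $z_k$ is either $0$ or some $z_i^\pm$ with $i>j$. Hence (3.4) gives $\Phi_k(z_k)\ge-C\|z_k\|\ge-C\kappa_j\delta_j$. This contradicts the minimality of $z_k$. □

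To destroy primal convergence we tilt the pairs, so that the oscillation pushes $y_k$ sideways faster than $c_k$ grows. A related drift causes the instability of the constant step subgradient method studied by Josz and Lai [12].

**LEMMA 3.4.** *Let $\sigma=g(\|\cdot\|)$ and let $e_1,e_2\in H$ be orthonormal. Put $F:=\{\pm e_1,\pm e_2\}$ and $N:=3(1+\alpha)g(1)$. Let $\Gamma\ni0$ be a compact subset of $\operatorname{span}\{e_1,e_2\}$ such that*

$$\|z\|\le\tfrac14\quad\text{and}\quad\langle z,e_1\rangle\le-N\sigma(z)\qquad\text{for all }z\in\Gamma.\tag{3.5}$$

*Then every unbounded exact run on $P(\Gamma\cup F,0)$, with any stepsizes, has $x_k\in F$ for infinitely many $k$.*

*Proof.* Suppose that $z_k\in\Gamma$ for all $k\ge k_0$. Put $a_k:=\langle y_k,e_1\rangle$, $b_k:=\langle y_k,e_2\rangle$ and $m_k:=\max\{|a_k|,|b_k|\}$. For $k\ge k_0$,

$$-m_k+c_kg(1)=\min_F\Phi_k\ge\Phi_k(z_k)\ge-m_k/2,$$

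so $m_k\le2g(1)c_k$. The component of $y_k$ orthogonal to $e_1$ and $e_2$ is constant. Since the run is unbounded, it follows that $c_k\to\infty$. By (3.5) and (1.1),

$$a_{k+1}-a_k\ge Nt_k\ge3g(1)(c_{k+1}-c_k)\qquad\text{for }k\ge k_0.$$

Hence $\liminf_ka_k/c_k\ge3g(1)$, which contradicts $a_k\le2g(1)c_k$. □

We can now prove the main result.

**THEOREM 3.5.** *Let $s$ be a rule that violates $(B)$.*

*a) If $\sigma$ and $s$ are even, there are a compact set $K$ and a negligible set $E$ such that every exact run on $P(K,0)$ that follows $s$ and has $y_0\notin E$ is unbounded.*

*b) If $\sigma$ and $s$ are radial and $\dim H\ge2$, then $K$ can be chosen in a plane so that, in addition, every such run has an infeasible primal accumulation point.*

*The sets $K$ and $E$ depend only on $\sigma$, $s$ and $\alpha$, and $(0,0)$ is a dual solution.*

*Proof.* There are nonzero points $\zeta_j\to0$ for which the first limit below holds:

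$$\frac{\sigma(\zeta_j)}{s(\zeta_j)\|\zeta_j\|^2}\to0,\qquad\frac{\sigma(\zeta_j)}{\|\zeta_j\|}\to0.\tag{3.6}$$

The second follows on multiplying the first by the bounded sequence $s(\zeta_j)\sigma(\zeta_j)$ and taking square roots.

For (a), apply Lemma 3.3 with $F=\emptyset$, $w_j=0$ and $z_j^\pm=\pm\zeta_j$. The two quotients in (3.6) are then $\kappa_j/\omega_j$ and $\kappa_j$.

For (b), take $e_1,e_2,F,N$ as in Lemma 3.4. After discarding finitely many terms, we have $N\sigma(\zeta_j)<\|\zeta_j\|\le1/4$. Put

$$w_j:=-N\sigma(\zeta_j)e_1,\qquad u_j:=e_2,\qquad\delta_j:=\big(\|\zeta_j\|^2-N^2\sigma(\zeta_j)^2\big)^{1/2}.$$

Then $\|z_j^\pm\|=\|\zeta_j\|$, so $\sigma$ and $s$ take the same values at $z_j^\pm$ as at $\zeta_j$. By (3.6), $\delta_j/\|\zeta_j\|\to1$, and

$$\kappa_j=\frac{(N+1)\sigma(\zeta_j)}{\delta_j}\to0,\qquad\frac{\kappa_j}{\omega_j}=\frac{(N+1)\sigma(\zeta_j)}{s(\zeta_j)\delta_j^2}\to0 .$$

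Lemma 3.3 provides $K$ and $E$. The set $\Gamma:=K\setminus F$ satisfies (3.5). By Lemma 3.4, some point of $F$ occurs infinitely often in $\{x_k\}$, and this point is infeasible. □

**COROLLARY 3.6.** *Let $\sigma$ and the rule $s$ be even. Consider all runs that follow $s$ and satisfy $(A_1)$, on all compact problems with $D_*\ne\emptyset$. They are all dual convergent if and only if $(B)$ holds. If $\sigma$ and $s$ are radial and $\dim H\ge2$, they are all primal convergent if and only if $(B)$ holds.*

*Proof.* Combine Corollary 3.2(a) with Theorem 3.5. □

The set $K$ in Theorem 3.5 is countable. For powers of the norm, the failure also occurs with an explicit set and variable stepsizes.

**EXAMPLE 3.1.** Let $H=\mathbb R^2$, $\sigma=\|\cdot\|^p$ with $p>2$, and $N=3(1+\alpha)$. Choose $\tau_*\in(0,1/8]$ with $2^pN\tau_*^{p-1}\le1$, and put

$$z(\tau):=(-2^pN|\tau|^p,\ \tau),\qquad\Gamma:=\{z(\tau):|\tau|\le\tau_*\}.$$

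Since $\|z(\tau)\|\le2|\tau|$, condition (3.5) holds. The problem $P(\Gamma\cup F,0)$ is semialgebraic when $p$ is rational. We claim that *every infinite exact run with $s_k\in[\eta,\beta]$ has an infeasible accumulation point.*

Write $y_k=(a_k,b_k)$. If $z_k=z(\tau_k)$ with $|\tau_k|<\tau_*$, then the derivative of $\Phi_k(z(\cdot))$ vanishes at $\tau_k$. This gives

$$|b_k|\le C(|a_k|+c_k)|\tau_k|^{p-1},\tag{3.7}$$

where $C$ depends only on $p$ and $N$. In a bounded infinite run we would have $z_k\to0$, so $0\ne\tau_k\to0$ and $b_k=o(\tau_k)$. In particular $b_k\to0$. But we would also have $|b_{k+1}|\ge\eta|\tau_k|-|b_k|>2|b_k|$ for all large $k$, which is impossible. The claim now follows from Lemma 3.4.

By (3.7), a run can stop only if $b_k=0$. If $b_k\ne0$, at most one value of $s_k$ gives $b_{k+1}=0$. So if each $s_k$ is drawn uniformly from $[\eta,\beta]$, independently of $z_k$ and the past, then primal convergence fails with probability one whenever $b_0\ne0$.

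**REMARK 3.2.** The restriction $\dim H\ge2$ cannot be removed. Let $H=\mathbb R$, let $\sigma$ be arbitrary, and consider an infinite run as in Corollary 3.6 with a constant stepsize $s$ and $|z_k|\le\rho$. By (3.2), a step with $|y_k-\bar y|\ge1$ and $(y_k-\bar y)z_k<0$ requires $c_k<\bar c+R$ and has length at most $(\bar c+R)t_k$. These lengths have a finite sum. Every other step ends within $\max\{|y_k-\bar y|,1+s\rho\}$ of $\bar y$. So $\{y_k\}$ is bounded. Then $z_k\to0$, because $\sum_k t_k<\infty$ if $\{c_k\}$ is bounded, and by (3.2) otherwise. Lemma 2.3 gives primal convergence.

### 3.2. Strong convergence of the dual sequence

We show that the weak convergence in Theorem 3.1(b) cannot be improved. Weakly but not strongly convergent iterations were constructed by Güler [10] for the proximal point method and by Hundal [11] for alternating projections. We borrow Hundal's idea of steering the iterates along a weakly null curve on the sphere, and we use the curve with Gaussian inner products that appears in Bauschke and Tung [2]. Our task is to make IMSg follow this curve for all stepsizes satisfying (3.1) and for an open set of starting points.

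**THEOREM 3.7.** *Let $\dim H=\infty$, and suppose that $\liminf_{\tau\downarrow0}\sigma(\tau u)/\tau=0$ for every unit vector $u$. Fix $L>0$ and $c_0\ge0$. There are a compact subset $K$ of the closed unit ball and an open ball $U$ with the following property. The problem $P(K,L\sigma)$ has a dual solution, but no exact run that starts in $U\times\{c_0\}$ and satisfies (3.1) is strongly dual convergent.*

*Proof.* Take an orthonormal sequence $\{e_i\}_{i\ge0}$ and put $\chi(\tau):=\exp(-\tau^2/2)\sum_i\tau^ie_i/\sqrt{i!}$. Then $\langle\chi(\tau),\chi(\tau')\rangle=\exp(-(\tau-\tau')^2/2)$. Define

$$\tau_1=0,\quad\tau_{n+1}=\tau_n+\frac1n,\qquad\rho_1=1,\quad\rho_{n+1}=\rho_n\exp\Big(-\frac1{2n^2}\Big),\qquad v_n:=\rho_n\chi(\tau_n).$$

Since $\rho_n>\exp(-\pi^2/12)>2/5$ and $\tau_n\to\infty$,

$$\liminf_{m\to\infty}\|v_m-v_n\|\ge\tfrac25\sqrt2\qquad\text{for every }n.\tag{3.8}$$

Let $u_n$ be the unit vector in the direction of $v_n-v_{n+1}$. For $\xi\ge0$,

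$$\langle\chi(\tau_{n+1}+\xi),\,v_n-v_{n+1}\rangle=\rho_{n+1}\exp(-\xi^2/2)\big(\exp(-\xi/n)-1\big).$$

Therefore

$$\langle v_{n+1},u_n\rangle=0\qquad\text{and}\qquad\langle v_m,u_n\rangle\le0\ \text{ for }m>n.\tag{3.9}$$

Put $C:=L+c_0+4(1+\alpha)/L$ and $\varepsilon_n:=2^{-n}/(10(C+2))$. By the hypothesis on $\sigma$, we can choose $\delta_n\in(0,1]$ inductively so that the points $\zeta_n:=\delta_nu_n$ satisfy

$$\sigma(\zeta_n)\le\varepsilon_n\delta_n,\qquad\delta_{n+1}\le\varepsilon_n\delta_n.\tag{3.10}$$

Let $K:=\{0\}\cup\{\zeta_n:n\ge1\}$, and let $U$ be the open ball with center $v_1$ and radius $1/10$. Since $L\sigma\ge0$, we have $(0,0)\in D_*$.

Consider a run as in the statement. From $\Phi_k(z_k)\le\Phi_k(0)=0$ and (3.1), every step satisfies

$$\langle y_k,z_k\rangle\ge L\sigma(z_k)\ge s_k\|z_k\|^2.\tag{3.11}$$

Consequently

$$\|y_{k+1}-v\|^2\le\|y_k-v\|^2-Lt_k\qquad\text{whenever }\langle v,z_k\rangle\le0.\tag{3.12}$$

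Taking $v=0$ gives $\|y_k\|\le2$ and $\sum_kt_k\le4/L$. Hence $c_k+L\le C$.

Suppose that the run is strongly dual convergent. If it is infinite, denote its limit by $(y_\infty,c_\infty)\in D_*$ and put $z_\infty:=0$. Then $z_k$ minimizes $\Phi_k$ over $K$ for $k=\infty$ as well. For $m\ge1$, let $k_m\le\infty$ be the first index such that $z_{k_m}\notin\{\zeta_1,\dots,\zeta_{m-1}\}$. Thus $0=k_1\le k_2\le\cdots$. We claim that

$$\|y_{k_{m+1}}-v_{m+1}\|\le\|y_{k_m}-v_m\|+(C+2)\varepsilon_m.\tag{3.13}$$

Let $S$ be the segment joining $v_{m+1}$ and $v_m$. For $k_m\le k<k_{m+1}$ we have $z_k=\zeta_n$ with $n\le m$. If $n<m$, then by (3.9) and (3.12) the step does not increase the distance to any point of $S$. If $n=m$, then the step is parallel to $S$. It decreases the coordinate $\langle y_k,u_m\rangle$, which remains nonnegative by (3.11). On $S$ this coordinate ranges over $[0,\|v_m-v_{m+1}\|]$, so again the distance to $S$ does not increase. Passing to the limit if necessary, we obtain

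$$\operatorname{dist}(y_{k_{m+1}},S)\le\|y_{k_m}-v_m\|.$$

For $k=k_{m+1}$ we have $\|z_k\|\le\delta_{m+1}$, and so

$$C\sigma(\zeta_m)-\delta_m\langle y_k,u_m\rangle\ge\Phi_k(\zeta_m)\ge\Phi_k(z_k)\ge-2\delta_{m+1}.$$

By (3.10), $\langle y_k,u_m\rangle\le(C+2)\varepsilon_m$. The point of $S$ nearest to $y_k$ therefore lies within $(C+2)\varepsilon_m$ of $v_{m+1}$. This proves (3.13).

Summing (3.13) gives $\|y_{k_m}-v_m\|\le1/5$ for all $m$. The sequence $\{y_{k_m}\}$ converges in norm, since $\{k_m\}$ is eventually constant or tends to infinity. Hence $\limsup_{m,n\to\infty}\|v_m-v_n\|\le2/5$, which contradicts (3.8). □

**COROLLARY 3.8.** *Let $\dim H=\infty$, let $\sigma=g(\|\cdot\|)$, and let $s$ be an even rule. The runs considered in Corollary 3.6 are all strongly dual convergent if and only if $g_0=\liminf_{\tau\downarrow0}g(\tau)/\tau>0$.*

*Proof.* If $g_0>0$, then $\|z\|/\sigma(z)$ is bounded on bounded subsets of $H\setminus\{0\}$. So every rule satisfies $(B)$, and Theorem 3.1(c) applies as in the proof of Corollary 3.2(a).

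Let $g_0=0$. If $s$ violates $(B)$, use Theorem 3.5(a). Otherwise use Theorem 3.7 with $L=\sup_{0<\|z\|\le1}s(z)\|z\|^2/\sigma(z)$. □

### 3.3. Problems without dual solutions

Theorem 3.9 of [4] gives primal convergence even when $D_*=\emptyset$, provided that $\inf_k\alpha_k>0$. This property allows much less freedom in $\sigma$, and the choice of rule makes no difference. Below, $g_0=\infty$ is permitted.

**THEOREM 3.9.** *Let $\sigma=g(\|\cdot\|)$ and let $s$ be any rule. The following are equivalent.*

*a) $g_0\,g(\tau)\ge\tau$ for all $\tau>0$.*

*b) On every compact problem, every run that follows $s$ and has $\inf_k\alpha_k>0$ is primal convergent.*

*If $g_0=0$, there is a compact problem on which every exact run following $s$ has an infeasible accumulation point.*

*Proof.* Assume (a). Consider an infinite run with $\|z_k\|\le\rho$ and $\alpha_k\ge\bar\alpha>0$. By (a) and (2.1), the number $\gamma:=\inf_{0<\tau\le\rho}g(\tau)/\tau$ is positive and $g_0\gamma\ge1$. If $\{c_k\}$ is bounded, then $\sum_kt_k<\infty$. Hence $z_k\to0$, the sequence $\{y_k\}$ is bounded because $s_k\|z_k\|\le t_k/\gamma$, and Lemma 2.3 applies.

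Suppose instead that $c_k\to\infty$. Choose $\mu\in(0,\gamma)$ with $(1+\bar\alpha)\mu g_0>1$, and put $d_k:=\max\{0,\|y_k\|-\mu c_k\}$. Take any $\delta>0$ so small that $\|z\|\le(1+\bar\alpha)\mu\sigma(z)$ whenever $\|z\|\le\delta$. If $\|z_k\|\le\delta$, then $\|y_{k+1}-y_k\|\le\mu(c_{k+1}-c_k)$, and so $d_{k+1}\le d_k$.

If $\|z_k\|>\delta$, let $b$ be the projection of $y_k$ onto the closed ball with center $0$ and radius $\mu c_k$. With $C:=M_P+\sup_kr_k-\inf f\ge0$, inequality (2.2) gives

$$\langle y_k-b,z_k\rangle\ge(1-\mu/\gamma)c_k\sigma(z_k)-C.$$

Since $\sigma(z_k)\ge\gamma\delta$, we obtain

$$d_{k+1}^2\le\|y_{k+1}-b\|^2\le d_k^2-t_k\Big[2\Big(1-\frac\mu\gamma\Big)c_k-\frac{2C}{\gamma\delta}-\frac{t_k}{\gamma^2}\Big].$$

On these steps $t_k$ lies between two positive constants, by Definition 2.1. For large $k$, each such step therefore lowers $d_k^2$ by at least a fixed positive amount, so there are only finitely many of them. Thus $\{d_k\}$ is bounded, and $z_k\to0$ because $\delta$ can be arbitrarily small. Finally, $\langle y_k,z_k\rangle-c_k\sigma(z_k)\le d_k\|z_k\|\to0$, and Lemma 2.3 gives (b).

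Conversely, suppose that $g_0\,g(\tau)<\tau$ for some $\tau>0$. Choose $g_1>g_0$ and $\alpha'\in(0,\alpha]$ such that

$$\nu:=\tau-(1+\alpha')g_1g(\tau)>0.$$

If $g_0=0$, we can and do take $\alpha'=\alpha$. Choose $\delta_j\downarrow0$ with $g(\delta_j)\le g_1\delta_j$, and a unit vector $e$. Put

$$K:=\{0,-\tau e\}\cup\{\delta_je:j\ge1\},\qquad\psi(x):=-\sqrt{\max\{0,\langle x,e\rangle\}}.$$

Consider any exact run on $P(K,\psi)$ that follows $s$ and has $\alpha_k\le\alpha'$. Since

$$q(y,c)\le-\sqrt{\delta_j}+(\|y\|+cg_1)\delta_j\qquad\text{for all }j,$$

the supremum of $q$ over any bounded set is negative. So the run never stops. It is also unbounded, for otherwise $z_k\to0$ and Lemma 2.3 would give $q_k\to0$.

Suppose that $z_k\ne-\tau e$ for all $k\ge k_0$. Then $t_k\le g_1s_k\|z_k\|$ for these $k$, so unboundedness implies $\sum_ks_k\|z_k\|=\infty$. Put $a_k:=\langle y_k,e\rangle$. At each step $k\ge k_0$, the value $\Phi_k(-\tau e)=\tau a_k+c_kg(\tau)$ decreases by at least $\nu s_k\|z_k\|$, so it tends to $-\infty$. But $\{a_k\}_{k\ge k_0}$ is decreasing, and hence $\Phi_k(z_k)\ge-\sqrt{\delta_1}-|a_{k_0}|\delta_1$. This contradicts the minimality of $z_k$.

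Therefore the infeasible point $-\tau e$ occurs infinitely often. Taking $\alpha_k\equiv\alpha'/2$ shows that (b) fails, and the case $\alpha'=\alpha$ gives the last assertion. □

### 3.4. Comparison with the results under $(A_0)$

Among the functions $\sigma=\|\cdot\|^p$ with $p>0$, assumption $(A_0)$ admits only $p=1$. The table gives the exact range of $p$ for which each conclusion holds on all compact problems of the indicated kind. The first two columns of results assume $(A_1)$, and the third assumes $\inf_k\alpha_k>0$.

| Stepsize $s_k$ | Dual convergence, and primal convergence for $\dim H\ge2$, when $D_*\ne\emptyset$ | Strong dual convergence when $D_*\ne\emptyset$ and $\dim H=\infty$ | Primal convergence when $D_*$ may be empty |
|---|---|---|---|
| $\theta/\sigma(z_k)$ | $p\le1$ | $p\le1$ | $p\le1$ |
| constant | $p\le2$ | $p\le1$ | $p\le1$ |
| $\Vert z_k\Vert$ | $p\le3$ | $p\le1$ | $p\le1$ |
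| $\sigma(z_k)$ | all $p$ | $p\le1$ | $p\le1$ |

Our results also settle the two algorithms of [4] with their full ranges of stepsizes. Let $\sigma$ be even, and consider runs satisfying $(A_1)$ on compact problems with $D_*\ne\emptyset$. IMSg-1 admits constant stepsizes. By Corollary 3.2(b) and Theorem 3.5(a), the dual convergence in [4, Theorem 3.13] therefore holds if and only if

$$\liminf_{z\to0}\sigma(z)/\|z\|^2>0 .$$

IMSg-2 admits the rule $\beta/\sigma$. By Corollary 3.2(c) and Theorem 3.5(a), the finite termination in [4, Theorem 3.14(a)] holds if and only if

$$\liminf_{z\to0}\sigma(z)/\|z\|>0 .$$

In particular, on these problems neither conclusion needs the modified update of [4, Remark 3.3].

For the classical quadratic Lagrangian, IMSg-1 is thus primal and dual convergent on these problems, although its dual values need not increase. Its dual convergence can be merely weak, in contrast with the strong convergence obtained in [5], and its primal convergence can fail when there is no dual solution.

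The necessity of $(B)$ has been proved for even $\sigma$ and for stepsizes given by an even function of $z_k$. We make no claim of necessity for asymmetric augmenting functions or for stepsizes that depend on the whole history of the run.
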